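\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathbb{I}}

\title{Stability by Projection: a Short Proof of a Corrected Error Bound for Suboptimal Linear Moving Horizon Estimation with Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Cao et al.\ for suboptimal moving horizon estimation, with one necessary correction. The theorem concerns linear systems with convex noise constraints and a bounded optimality gap, under a matrix inequality and a lower bound on the horizon. Its printed error bound omits the measurement noise, and a scalar example shows that it is false in that form. We restore this noise and prove the bound with the original hypotheses, rate and constants. The proof treats the estimation problem as a projection onto a convex set. This halves the usual error gain over one window, after which the claimed bound follows by induction, term by term. The same observation removes the factor $4$ from the horizon condition.
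\end{abstract}

\section{Introduction}
Moving horizon estimation (MHE) recovers the state of a system by fitting a constrained trajectory to recent measurements. Its stability for constrained linear models has long been studied \cite{rao}. Since an exact fit can be too expensive in real time, Cao et al.\ \cite{cao} learn an estimator offline and accept its output when it is feasible and a dual certificate places its cost within $\Delta$ of the optimum. Their main theorem \cite[Theorem~3]{cao} bounds the resulting estimation error.

Their proof adapts the Lyapunov analysis of Schiller et al.\ \cite{schiller}. It sums a dissipation inequality over one window and splits the terms by Young's inequality, losing a factor $4$ in the squared error. It then writes the time as a multiple of the horizon plus a remainder, unrolls the recursion, merges the resulting sums and converts them to a maximum. Yang et al.\ \cite{yang} write the cost as a squared distance and follow the same route. Alessandri \cite[Theorem~2]{alessandri} uses an induction on a bound in summed form. The shortest one-window argument known to us is that of Schiller, Buscherm\"ohle and M\"uller \cite[Lemma~9]{sbm}. It treats exact minimizers with a single triangle inequality, still loses the factor $4$, and is followed by the construction of a Lyapunov function from past errors.

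The arguments just cited from \cite{schiller,alessandri,sbm} apply to nonlinear systems and do not use convexity. The problem in \cite{cao} is convex, so the classical projection inequality is available. Projection inequalities have been used in MHE before: Gharbi et al.\ \cite{gharbi} use Bregman projections in an observer-based scheme that is stable for every horizon on noise-free linear systems. We apply the Euclidean inequality to the whole residual vector of the cost. Our contributions are the following.
\begin{enumerate}
\item We prove the bound of \cite[Theorem~3]{cao} under its original hypotheses, with the measurement noise restored. The proof consists of one lemma and a direct induction on the bound itself. It needs no unrolling, no intermediate bound in summed form and no Lyapunov function of past errors.
\item We show that the bound as printed is false, whatever its constants. The corrected bound coincides with it when the measurement noise is zero.
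\item In the same linear convex setting, we remove the factor $4$ from the horizon condition and weaken the matrix inequality to a dissipation inequality.
\end{enumerate}

Section~\ref{sec:problem} defines the estimator and Section~\ref{sec:stability} states the results. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusions} concludes. Appendices~\ref{app:lemma} and~\ref{app:main} contain the entire proof of the main theorem.

\textbf{Notation:} We write $\|x\|_2$ for the Euclidean norm, $\|x\|_W^2=x^\T Wx$, and $\I_{[a,b]}$ for the integers from $a$ to $b$. An empty maximum is $0$, and $0^0=1$.

\section{Problem Formulation}\label{sec:problem}
The state $x_t\in\mathbb{R}^n$ and measurement $y_t\in\mathbb{R}^m$ obey
\begin{equation}
x_{t+1}=A_tx_t+\xi_t,\qquad y_t=C_tx_t+\zeta_t,
\end{equation}
with $\xi_t\in\Xi_\xi$ and $\zeta_t\in\Xi_\zeta$. Our results hold for every such noise sequence, and hence for the truncated Gaussian noises of \cite{cao}.

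Fix a horizon $M\ge1$, a discount factor $\gamma\in[0,1)$, weights $Q,R,P_0,P_1,\ldots\succ0$ and a tolerance $\Delta\ge0$. Put $P_j:=P_0$ for $j<0$. The window at time $t$ starts at
\[
s:=\max\{t-M,0\}.
\]
The first windows therefore start at $0$, as in the proof in \cite{cao}.

\begin{problem}[Constrained MHE]\label{prob}
Given $t\ge1$ and a prior $\hat x_s$, choose a trajectory $\chi=(\chi_s,\ldots,\chi_t)$ to minimize
\begin{equation}
\begin{aligned}
V_t(\chi)={}&\gamma^{t-s}\|\chi_s-\hat x_s\|^2_{P_s^{-1}}\\
&+\sum_{i=s}^{t-1}\gamma^{t-1-i}\big(\|\hat\xi_i\|^2_{Q^{-1}}+\|\hat\zeta_i\|^2_{R^{-1}}\big),
\end{aligned}
\end{equation}
subject to $\hat\xi_i:=\chi_{i+1}-A_i\chi_i\in\Xi_\xi$ and $\hat\zeta_i:=y_i-C_i\chi_i\in\Xi_\zeta$ for $i\in\I_{[s,t-1]}$.
\end{problem}

The true trajectory is always feasible. We keep the two standing assumptions of \cite{cao}.

\begin{assumption}\label{ass}
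The sets $\Xi_\xi$ and $\Xi_\zeta$ are convex, and the minimum in Problem~\ref{prob} is attained at each time.
\end{assumption}

\begin{definition}[$\Delta$-suboptimal estimate]\label{def}
At time $0$, the only $\Delta$-suboptimal estimate is the initial guess $\hat x_0$. At time $t\ge1$, let the prior be any $\Delta$-suboptimal estimate at time $s$. If $\chi$ is feasible and $V_t(\chi)$ exceeds the minimum by at most $\Delta$, then $\hat x_t:=\chi_t$ is a $\Delta$-suboptimal estimate.
\end{definition}

\begin{remark}
The problem statement in \cite{cao} takes the optimal past estimate as prior, whereas the proof takes the suboptimal one. Definition~\ref{def} covers both choices.
\end{remark}

\section{Stability Analysis}\label{sec:stability}
We measure the error and the noise by
\[
E_t:=\|\hat x_t-x_t\|_{P_{t-M}^{-1}},\quad
d_i:=\sqrt{\|\xi_i\|^2_{Q^{-1}}+\|\zeta_i\|^2_{R^{-1}}},
\]
and put $D_t:=\sum_{i=s}^{t-1}\gamma^{t-1-i}d_i^2$.

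In factored form, the matrix inequality \cite[(27)]{cao} reads
\begin{equation}\label{lmi}
\begin{aligned}
{}[A_i\;\,I\;\,0]^\T P_s^{-1}[A_i\;\,I\;\,0]
&\preceq\operatorname{diag}(\gamma P_s^{-1},Q^{-1},0)\\
&+2[C_i\;\,0\;\,I]^\T R^{-1}[C_i\;\,0\;\,I].
\end{aligned}
\end{equation}
The index $i$ is suppressed in \cite{cao}. As in the proof there, the inequality is required \emph{on every window}, that is, for all $t\ge M$ and $i\in\I_{[s,t-1]}$. The case $t=M$ covers the shorter initial windows. Evaluating \eqref{lmi} at the vector $(e,w,-C_ie)$, and adding a nonnegative term on the right, gives
\begin{equation}\label{diss}
\|A_ie+w\|^2_{P_s^{-1}}\le\gamma\|e\|^2_{P_s^{-1}}+\|w\|^2_{Q^{-1}}+\|C_ie\|^2_{R^{-1}}
\end{equation}
for all $e,w\in\mathbb{R}^n$. This is the linear case of the detectability condition in \cite[Assumption~4]{sbm}, and it is all we use of \eqref{lmi}.

\begin{lemma}[Error over One Window]\label{lem}
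Let Assumption~\ref{ass} hold, and let \eqref{diss} hold on every window. Then every $\Delta$-suboptimal estimate at time $t\ge1$, with prior $\hat x_s$, satisfies
\begin{equation}\label{window}
E_t\le\sqrt{\gamma^{t-s}\|\hat x_s-x_s\|^2_{P_s^{-1}}+D_t}+\sqrt\Delta .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. To pass from one window to the next, let $\lambda$ be the least constant such that
\begin{equation}\label{lambda}
P_i^{-1}\preceq\lambda P_{i-M}^{-1}\quad\text{for all } i\ge0 .
\end{equation}
This is the constant $\lambda_{\max}$ of \cite{cao}, assumed finite as it is there. Taking $i=0$ shows that $\lambda\ge1$, so the hypothesis $\lambda_{\max}\ge1/4$ of \cite{cao} is automatic. The horizon condition $M>-\ln(4\lambda)/\ln\gamma$ of \cite{cao} says that $4\lambda\gamma^M<1$.

\begin{theorem}[Stability, with Measurement Noise Restored]\label{main}
Let Assumption~\ref{ass} hold, let \eqref{lmi} hold on every window, and suppose that $\rho:=(4\lambda)^{1/M}\gamma<1$. Then every $\Delta$-suboptimal estimate at time $t\ge0$ satisfies
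\begin{equation}\label{bound}
E_t\le2\rho^{t/2}E_0+\sqrt{\frac{2\Delta}{1-\rho^M}}+2N_t,
\end{equation}
where
\begin{equation}\label{N}
N_t:=\sqrt{\frac1{1-\sqrt\rho}}\;\max_{j\in\I_{[0,t-1]}}\rho^{j/4}d_{t-1-j}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[The correction]
The bound printed in \cite[(28)]{cao} is \eqref{bound} with $\|\xi_i\|_{Q^{-1}}$ in place of $d_i$. Theorem~\ref{main} gives it verbatim when $\zeta\equiv0$. For general $\zeta$ it cannot be proved, because Section~\ref{sec:counter} refutes it. The omission occurs in \cite[Appendix~C]{cao}, where the cost of the true trajectory is evaluated without its measurement noise terms.
\end{remark}

\begin{remark}[Why the proof is shorter]
For $\Delta=0$, the triangle inequality in \cite[Lemma~9]{sbm} gives twice the right side of \eqref{window}, with about the same effort. In a termwise induction, the current window would then use the whole allowance $2N_t$ in \eqref{bound}, leaving nothing for earlier noise. With \eqref{window}, the current window uses one $N_t$ and the entire past uses the other. The bookkeeping across windows in \cite{cao,schiller} is therefore unnecessary. We retain two steps from \cite{schiller}: the telescoping sum leading to \eqref{tele} and the geometric series in \eqref{geom}.
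\end{remark}

Lemma~\ref{lem} also gives a sharper result, which the proof of Theorem~\ref{main} does not need.

\begin{theorem}[Stability for Shorter Horizons]\label{sharp}
Let Assumption~\ref{ass} hold, let \eqref{diss} hold on every window, and suppose that $\sigma:=\lambda^{1/M}\gamma<1$. Then every $\Delta$-suboptimal estimate at time $t\ge0$ satisfies
\begin{equation}\label{sharpbound}
E_t\le\bigg(\sigma^tE_0^2+\sum_{j=0}^{t-1}\sigma^jd_{t-1-j}^2\bigg)^{1/2}+\frac{\sqrt\Delta}{1-\sigma^{M/2}} .
\end{equation}
Under the hypotheses of Theorem~\ref{main}, this implies \eqref{bound} with its first and last terms halved.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. If the weight $P_i$ is constant and satisfies \eqref{diss}, then $\sigma=\gamma$ and every horizon $M\ge1$ is admissible.

\section{Numerical Examples}\label{sec:examples}
\subsection{The measurement noise cannot be omitted}\label{sec:counter}
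Take the scalar data
\[
A=\tfrac14,\quad C=Q=R=1,\quad P_i=2,\quad\gamma=\tfrac18,\quad M=1,
\]
with $\Xi_\xi=\Xi_\zeta=[-2,2]$ and $\Delta=0$. Then $\lambda=1$ and $\rho=1/2$. At the vector $(e,w,v)$, the right side of \eqref{lmi} exceeds the left by
\[
\tfrac12(e/4-w)^2+2(e+v)^2\ge0 .
\]
All hypotheses of \cite[Theorem~3]{cao} thus hold. For $\hat x_0=x_0=0$ we have $x_1=\xi_0$ and
\[
V_1(\chi)=\chi_0^2/16+(\chi_1-\chi_0/4)^2+(\zeta_0-\chi_0)^2 .
\]
The unconstrained minimizer is $\chi_0=16\zeta_0/17$, $\chi_1=4\zeta_0/17$. It is feasible, since $\hat\xi_0=0$ and $\hat\zeta_0=\zeta_0/17$. The printed bound would give
\[
\frac1{\sqrt2}\Big|\frac{4\zeta_0}{17}-\xi_0\Big|\le\frac{2|\xi_0|}{\sqrt{1-2^{-1/2}}} .
\]
This fails in a neighborhood of $(\xi_0,\zeta_0)=(0,1)$, and so with positive probability for truncated Gaussian noise. No larger constant on the right repairs it.

\subsection{The double integrator}
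For constant $A$, evaluating \eqref{lmi} at $(e,0,-C_ie)$ shows that the spectral radius of $A$ is at most $\sqrt\gamma<1$. This excludes the system simulated in \cite{cao}, namely
\[
A=\begin{bmatrix}1&0.1\\0&1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
\]
Theorem~\ref{sharp} covers it for a suitable constant weight. Let $\gamma\in(0,1)$, $L=[2\;\,10]^\T$ and $F=A-LC$, so that $F^2=0$. Put $W=Q+LRL^\T$ and $P=W+\gamma^{-1}FWF^\T$. Then $P=W+\gamma^{-1}FPF^\T$, so
\[
U=P^{-1/2}\begin{bmatrix}\gamma^{-1/2}FP^{1/2}&Q^{1/2}&LR^{1/2}\end{bmatrix}
\]
satisfies $UU^\T=I$ and has norm $1$. It maps the vector $(\gamma^{1/2}P^{-1/2}e,\,Q^{-1/2}w,\,R^{-1/2}Ce)$ to $P^{-1/2}(Ae+w)$, which proves \eqref{diss}. With $P_i=P$ and under Assumption~\ref{ass}, the bound \eqref{sharpbound} therefore holds for every $M\ge1$.

\section{Conclusions}\label{sec:conclusions}
For linear systems with convex noise constraints, the quadratic MHE problem is a projection. Under the hypotheses of \cite{cao}, this reduces the stability theorem, corrected to include the measurement noise, to one window estimate and a termwise induction. It also relaxes the horizon condition from $4\lambda\gamma^M<1$ to $\lambda\gamma^M<1$. The argument relies on convexity, and we make no claim for nonlinear systems.

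\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lemma}
\begin{proof}
Stack the weighted residuals
\[
\begin{gathered}
\gamma^{(t-s)/2}P_s^{-1/2}(\chi_s-\hat x_s),\\
\gamma^{(t-1-i)/2}Q^{-1/2}\hat\xi_i,\qquad
\gamma^{(t-1-i)/2}R^{-1/2}\hat\zeta_i,
\end{gathered}
\]
for $i\in\I_{[s,t-1]}$, into one vector. It is an affine function of $\chi$, and its squared norm is $V_t(\chi)$. The residual vectors of feasible trajectories thus form a convex set $K$. Let $z,\hat z,z^*\in K$ belong to the true trajectory, the trajectory $\chi$ that defines $\hat x_t$, and an optimal trajectory, respectively.

For $k\in K$, the function $\theta\mapsto\|z^*+\theta(k-z^*)\|_2^2$ on $[0,1]$ is smallest at $0$. Hence $(k-z^*)^\T z^*\ge0$, which is the projection inequality
\[
\|k-z^*\|_2^2\le\|k\|_2^2-\|z^*\|_2^2 .
\]
Taking $k=z$ and $k=\hat z$ gives
\begin{equation}\label{proj}
\|\hat z-z\|_2\le\|z-z^*\|_2+\|\hat z-z^*\|_2\le\|z\|_2+\sqrt\Delta .
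\end{equation}

Now put $\delta_i=\chi_i-x_i$. Apart from their weights, the blocks of $\hat z-z$ are $\delta_s$, $\delta_{i+1}-A_i\delta_i$ and $-C_i\delta_i$. Apply \eqref{diss} with $e=\delta_i$ and $w=\delta_{i+1}-A_i\delta_i$, multiply by $\gamma^{t-1-i}$, and sum over $i\in\I_{[s,t-1]}$. The sum telescopes to
\begin{equation}\label{tele}
E_t^2=\|\delta_t\|^2_{P_s^{-1}}\le\|\hat z-z\|_2^2 .
\end{equation}
Since $\|z\|_2^2=\gamma^{t-s}\|\hat x_s-x_s\|^2_{P_s^{-1}}+D_t$, inequalities \eqref{proj} and \eqref{tele} give \eqref{window}.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}
\begin{proof}
Put $r=\rho^{M/2}$, and let $c=\sqrt{2\Delta/(1-r^2)}$ be the middle term of \eqref{bound}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gap}
\tfrac r2c+\sqrt\Delta=c\Big(\tfrac12r+\tfrac1{\sqrt2}\sqrt{1-r^2}\Big)\le c .
\end{equation}
Since $\gamma\le\rho$, the geometric series gives
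\begin{equation}\label{geom}
D_t\le\sum_{j=0}^{t-1}\rho^{j/2}\big(\rho^{j/4}d_{t-1-j}\big)^2\le N_t^2 .
\end{equation}

We prove \eqref{bound} by strong induction on $t$. The case $t=0$ is trivial. For $1\le t\le M$ we have $s=0$, and Lemma~\ref{lem} gives $E_t\le\rho^{t/2}E_0+N_t+\sqrt\Delta$, which implies \eqref{bound}.

For $t>M$ we have $s=t-M$, and \eqref{lambda} gives $\gamma^{M/2}\|\hat x_s-x_s\|_{P_s^{-1}}\le\sqrt{\lambda\gamma^M}E_s=\frac r2E_s$. By Lemma~\ref{lem} and the induction hypothesis for the prior,
\[
\begin{aligned}
E_t&\le\tfrac r2E_s+N_t+\sqrt\Delta\\
&\le\rho^{t/2}E_0+\big(\tfrac r2c+\sqrt\Delta\big)+(rN_s+N_t).
\end{aligned}
\]
The first bracket is at most $c$ by \eqref{gap}. The second is at most $2N_t$, because restricting \eqref{N} to $j\ge M$ shows that $N_t\ge\rho^{M/4}N_s\ge rN_s$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}\label{app:sharp}
\begin{proof}
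Put $q=\sigma^{M/2}=\sqrt{\lambda\gamma^M}$ and $b=\sqrt\Delta/(1-q)$, and write the right side of \eqref{sharpbound} as $\sqrt{S_t}+b$. The case $t=0$ is trivial. Since $\gamma\le\sigma$, Lemma~\ref{lem} gives \eqref{sharpbound} for $1\le t\le M$, and $q^2S_s+D_t\le S_t$ for $t>M$. In the latter case, Lemma~\ref{lem}, \eqref{lambda}, induction and the triangle inequality in $\mathbb{R}^2$ give
\[
\begin{aligned}
E_t&\le\sqrt{q^2\big(\sqrt{S_s}+b\big)^2+D_t}+\sqrt\Delta\\
&\le\sqrt{q^2S_s+D_t}+qb+\sqrt\Delta\le\sqrt{S_t}+b .
\end{aligned}
\]
Under the hypotheses of Theorem~\ref{main}, we have $\sigma\le\rho$ and $q=r/2$. Then $b\le c$ by \eqref{gap}, and $\sqrt{S_t}\le\rho^{t/2}E_0+N_t$ by the second inequality in \eqref{geom}.
\end{proof}

\begin{thebibliography}{9}
\bibitem{rao}
C.~V. Rao, J.~B. Rawlings, and J.~H. Lee, ``Constrained linear state estimation---a moving horizon approach,'' \emph{Automatica}, vol.~37, pp.~1619--1628, 2001.

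\bibitem{cao}
W.~Cao, J.~Duan, S.~E. Li, C.~Chen, C.~Liu, and Y.~Wang, ``Primal-dual estimator learning: an offline constrained moving horizon estimation method with feasibility and near-optimality guarantees,'' arXiv:2204.02857, 2022.

\bibitem{schiller}
J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller, ``A Lyapunov function for robust stability of moving horizon estimation,'' \emph{IEEE Trans. Automat. Control}, vol.~68, pp.~7466--7481, 2023. arXiv:2202.12744.

\bibitem{yang}
Y.~Yang, C.~Manzie, and Y.~Pu, ``Sub-optimal moving horizon estimation in feedback control of linear constrained systems,'' arXiv:2304.06216, 2023.

\bibitem{alessandri}
A.~Alessandri, ``Robust moving-horizon estimation for nonlinear systems: From perfect to imperfect optimization,'' \emph{Automatica}, vol.~175, 112187, 2025. Extended version: arXiv:2501.03894.

\bibitem{sbm}
J.~D. Schiller, P.~Buscherm\"ohle, and M.~A. M\"uller, ``A unified framework for the theoretical analysis of output-feedback MPC,'' arXiv:2612.19720, 2026.

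\bibitem{gharbi}
M.~Gharbi, B.~Gharesifard, and C.~Ebenbauer, ``Anytime proximity moving horizon estimation: Stability and regret,'' arXiv:2006.14303, 2020.
\end{thebibliography}
\end{document}
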